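\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\usepackage[authoryear,round]{natbib}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\E}{{\cal E}}

\begin{document}
\title{\Large\bf Consistency of a Nearest Neighbor Classifier for Imbalanced Data:\\
A Coin-Tossing Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garg, Ghosh and Sarkar introduced a nearest neighbor classifier for imbalanced data that compares
the largest and the smallest of a growing number of negative binomial $p$-values. Their main theorem
says that it asymptotically selects the class with the larger density. We give a short proof of this
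theorem under the original assumptions, using only Bayes' formula and the law of large numbers. The
classifier is monotone in the labels of the neighbors, so these labels can be replaced by the tosses
of a single biased coin. The theorem then reduces to the fact that a positive sequence converging to
one has a positive infimum. We treat two classes first, and then obtain the consistency of both
multi-class versions of the classifier from the same argument.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The nearest neighbor rule \citep[see][]{cover1967,devroye1996} labels a point $\x$ by a vote among
the training observations closest to it. If one class supplies most of the training sample, it can
win this vote even where its density is the smaller one. Common remedies are to resample the data
\citep[e.g.,][]{chawla2002} or to move the decision threshold, and consistency results are available
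for the latter approach \citep[e.g.,][]{menon2013,aghbalou2024}. \citet{garg2022} proposed a
different remedy. For each $k\le k_{\max}$, they record how many neighbors must be inspected to find
$k$ minority observations, convert this number into a $p$-value, and let the most extreme $p$-value
decide. Their Theorem~1 states that this rule is consistent, and their Theorem~2 extends the result
to several classes.

Two features make the rule harder to analyze than a vote. First, the decisive value of $k$ depends on
the data, so all the $p$-values have to be controlled together. For a related adaptive rule,
\citet{balsubramani2019} obtain such control from uniform large deviation bounds. Second, when the
class sizes are fixed, the labels of the neighbors are dependent even given their positions. For the
ordinary vote, this has been handled through R\'enyi's representation of order statistics
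\citep{hall2008} and through Poissonization \citep{gadat2014}. The only earlier proof for the present
rule that we know of is that of \citet{garg2022}. It combines a negative binomial model for the
neighbor counts, a limit theorem for the radius of the neighborhood, a mean and variance calculation,
and an argument by contradiction along sequences of values of $k$.

In this article, we deal with both features by one comparison, which bounds all the $p$-values by a
single random sequence that does not depend on the sample size. The picture of neighbors as coin
tosses is that of \citet{garg2022}; we turn it from an approximation into an inequality. The devices
we use for this are classical. Generating labels from uniform variables is standard in nearest
neighbor theory \citep[see][Chapter~5]{devroye1996}, dependent binary variables are routinely
dominated by independent ones through their conditional probabilities
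\citep[see, e.g.,][]{liggett1997}, and our formula~\eqref{eq:bayes} is a ratio of hazards of the kind
used by \citet{cox1972}. No result from these works is needed, however. Section~\ref{sec:binary}
describes the binary classifier, proves its consistency and compares the proof with the original one.
Section~\ref{sec:multi} covers more than two classes, and Section~\ref{sec:conclusion} contains some
closing remarks.

\section{The binary classifier}
\label{sec:binary}

Consider independent random samples of sizes $n_1$ and $n_2$ from densities $f_1$ and $f_2$ on
$\mathbb R^d$, with Class-2 in the role of the minority class. Put $n=n_1+n_2$ and $p_0=n_2/n$, and
write $K$ for the tuning parameter $k_{\max}\le n_2$. Order the observations by their Euclidean
distances from $\x$ (ties have probability zero), and let $N_k$ be the position of the $k$-th Class-2
observation in this list.

The classifier compares $N_k$ with a waiting time in coin tossing. Let $U_1,U_2,\ldots$ be
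independent and uniform on $(0,1)$. For $0<p<1$, let $W_k(p)$ be the $k$-th index $t$ with
$U_t\le p$. This is a negative binomial variable, and its mid-$p$-value \citep[see][]{lancaster1961}
is given by the non-random function
\[
\psi_k(t,p)=\tfrac12P\big(W_k(p)<t\big)+\tfrac12P\big(W_k(p)\le t\big),\qquad t=k,k+1,\ldots
\]
\citet{garg2022} measure the evidence for the two classes by
\[
\E_1=\max_{k\le K}e_k\quad\text{and}\quad \E_2=1-\min_{k\le K}e_k,
\qquad\text{where } e_k=\psi_k(N_k,p_0).
\]
The point $\x$ goes to Class-2 if $\E_1<\E_2$, and to Class-1 otherwise. (Their algorithm replaces
each $\E_i$ by $\max\{\E_i,1/2\}$. Since $\E_1+\E_2\ge1$, this does not alter the decision.)

Note that $W_k(p)$ is nonincreasing in $p$ and takes each of the values $k,k+1,\ldots$ with positive
probability. Also, being a sum of $k$ independent geometric variables, it satisfies
$W_k(p)/k\to1/p$ almost surely. So $\psi_k$ has the following properties.
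\begin{itemize}
\item[(P1)] $\psi_k(t,p)$ is nondecreasing in $t$ and in $p$, and it lies strictly between $0$
and $1$.
\item[(P2)] If $t_k/k\to1/a$, then $\psi_k(t_k,b)$ tends to $1$ when $a<b$, and to $0$ when $a>b$.
\end{itemize}

\subsection{Consistency}
\label{sec:consistency}

The next result is Theorem~1 of \citet{garg2022}. We ask for continuity only at $\x$, and we do not
need their convention $\pi_1\ge\pi_2$.

\begin{theorem}\label{thm:binary}
Let $f_1$ and $f_2$ be continuous at $\x$. As $n\to\infty$, let (i) $n_c/n\to\pi_c\in(0,1)$ for
$c=1,2$, and (ii) $K\to\infty$ and $K/n\to0$. If $f_i(\x)>f_j(\x)$, where $\{i,j\}=\{1,2\}$, then the
probability that $\x$ is assigned to Class-$i$ converges to $1$.
\end{theorem}

\begin{proof}
Put $\eta=\pi_2f_2(\x)/\{\pi_1f_1(\x)+\pi_2f_2(\x)\}$. Suppose first that $f_1(\x)>f_2(\x)$. Then
$\eta<\pi_2$, and we fix $a$ and $b$ with $\eta<a<b<\pi_2$.

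\smallskip\noindent
($i$) \underline{From the neighbors to a coin}: Reveal the observations in order of distance from
$\x$, and let $G_c(r)$ be the mass of $f_c$ beyond distance $r$. Given the first $t-1$ neighbors and
their labels, the remaining observations are independent. Those from Class-$c$, say $m_c$ in number,
have density proportional to $f_c$ outside the ball already explored. The $t$-th neighbor is a
Class-$c$ observation at $\z$ when one of these $m_c$ points falls at $\z$ and all other remaining
points lie beyond $r=\|\z-\x\|$. This has density proportional to
$\{m_cf_c(\z)/G_c(r)\}\,G_1(r)^{m_1}G_2(r)^{m_2}$. So, given the past and its position $\z$ near
$\x$, the $t$-th neighbor is from Class-2 with probability
\begin{equation}\label{eq:bayes}
q_t=\frac{m_2f_2(\z)/G_2(r)}{m_1f_1(\z)/G_1(r)+m_2f_2(\z)/G_2(r)} .
\end{equation}
Since $n_c-t<m_c\le n_c$, this ratio tends to $\eta$ as $n\to\infty$, $t/n\to0$ and $r\to0$. Hence
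there is a $\delta>0$ such that, for large $n$, we have $q_t\le a$ whenever $t\le\delta n$ and
$r\le\delta$. In other words, $q_t\le a$ for all $t\le M$, where $M$ is the smaller of $\delta n$ and
the number of observations within distance $\delta$ of $\x$.

We may generate the ordered sample as follows. At step $t$, draw the position from its conditional
distribution given the past, using randomness independent of $U_1,U_2,\ldots$, and label it Class-2
if and only if $U_t\le q_t$. By the law of large numbers, $M/n$ converges in probability to a
positive constant, while $W_K(a)/n\to0$ because $K/n\to0$. So, with probability tending to $1$, we
have $W_K(a)\le M$. On this event, every Class-2 neighbor with index $t\le W_K(a)$ has $U_t\le a$,
and therefore
\begin{equation}\label{eq:coupling}
N_k\ge W_k(a)\quad\text{for all } k\le K .
\end{equation}

\smallskip\noindent
($ii$) \underline{The decision}: Let $w_k=\psi_k(W_k(a),b)$. This sequence does not depend on $n$.
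Its terms are positive by (P1), and it converges to $1$ almost surely by (P2), so $\inf_kw_k>0$
almost surely. For large $n$ we have $p_0\ge b$, and then \eqref{eq:coupling} and (P1) give
$e_k\ge w_k$ for all $k\le K$. Thus, with probability tending to $1$,
\[
\E_1-\E_2=\max_{k\le K}e_k+\min_{k\le K}e_k-1\ \ge\ w_K+\inf_kw_k-1 .
\]
The right side converges almost surely to $\inf_kw_k>0$. Hence $P(\E_1>\E_2)\to1$.

\smallskip
If $f_1(\x)<f_2(\x)$, take $\eta>a>b>\pi_2$ instead. The same construction now gives $q_t\ge a$ for
$t\le M$. So, with probability tending to $1$, we have $N_k\le W_k(a)$ and $e_k\le w_k$ for all
$k\le K$, and hence $\E_1-\E_2\le\sup_kw_k+w_K-1$. This time $w_k<1$ and $w_k\to0$, so the bound
converges almost surely to $\sup_kw_k-1<0$. Hence $P(\E_1<\E_2)\to1$.
\end{proof}

Note that the smaller density may vanish at $\x$, and that $K$ may grow arbitrarily slowly. Random
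class sizes, as in a sample from the mixture $\pi_1f_1+\pi_2f_2$, are covered by conditioning on
them. Bayes risk consistency for equal priors also follows. If $f_1$ and $f_2$ are continuous and
$g_n(\x)$ denotes the predicted label, dominated convergence gives
\[
\frac12\int\big\{f_1(\x)P(g_n(\x)=2)+f_2(\x)P(g_n(\x)=1)\big\}\,d\x\ \longrightarrow\
\frac12\int\min\{f_1(\x),f_2(\x)\}\,d\x .
\]

\subsection{Comparison with the original argument}
\label{sec:comparison}

Our comments refer to the arXiv version of \citet{garg2022}; we have not seen the text of the journal
version. Suppose that $f_1(\x)>f_2(\x)$. The original proof fixes a sequence $k_n\to\infty$ with
$k_n/n\to0$ and treats $N_{k_n}$ as negative binomial, with a parameter determined by a ball of
random radius. It uses the convergence of this radius and the first two moments of a difference of
negative binomial variables to get $E(e_{k_n})\to1$, and hence $e_{k_n}\to1$ in probability. It then
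argues by contradiction that $\E_2$ stays away from $1$, considering bounded and divergent sequences
of indices separately.

None of these steps occurs in our proof, and two of them need further work to be made rigorous.
First, $N_k$ is at most $n_1+k$, so it is not exactly negative binomial. In \eqref{eq:coupling}, it
is only compared with a variable that is. Second, the index that minimizes $e_k$ is random, and
convergence in probability along each deterministic sequence $k_n$ does not by itself control
$\min_{k\le K}e_k$. In fact, if $f_2(\x)>0$, no constant below $1$ bounds $\E_2$ with probability
tending to $1$. To see this, fix any $m$. By \eqref{eq:bayes}, the first $m$ neighbors all come from
Class-2 with limiting probability $\eta^m>0$, and in that case $\E_2\ge1-p_0^m/2$. Our proof supplies
the random bound $\E_2\le1-\inf_kw_k$ instead, and it does so without a tail inequality or a union
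bound over $k$.

\section{Classification with more than two classes}
\label{sec:multi}

Now consider independent samples of sizes $n_1,\ldots,n_J$ from densities $f_1,\ldots,f_J$, and let
$n$ be the total sample size. \citet{garg2022} give two procedures for this problem. Both start with
$S=\{1,\ldots,J\}$ and reduce $S$ in rounds until one class is left. In a round of the OvO$+$ method,
a class $s\in S$ with the smallest sample is compared with each other member of $S$ by the binary
classifier. If no class beats $s$, the answer is $s$. Otherwise, $S$ is replaced by the set of
classes that beat $s$. In a round of the OvR$+$ method, each $c\in S$ is compared with the pooled
sample from $S\setminus\{c\}$, and $S$ is replaced by the set of winners. A separate rule applies if
this set is empty or equal to $S$, but its form does not matter here. The following is their
Theorem~2.

\begin{theorem}\label{thm:multi}
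Let $f_1,\ldots,f_J$ be continuous at $\x$, with $f_{i_0}(\x)>f_c(\x)$ for all $c\ne i_0$. As
$n\to\infty$, let $n_c/n\to\pi_c\in(0,1)$ for every $c$, and let $K\to\infty$ and $K/n\to0$ in every
binary comparison. Then, for both OvO$+$ and OvR$+$, the probability that $\x$ is assigned to
Class-$i_0$ converges to $1$.
\end{theorem}

\begin{proof}
For a nonempty set $A$ of classes, put $\pi_A=\sum_{c\in A}\pi_c$ and
$f_A=\sum_{c\in A}\pi_cf_c/\pi_A$. Consider the comparison between the pooled samples from two
disjoint sets $A$ and $B$, with $B$ in the role of Class-2. A pooled sample with fixed class sizes is
not a random sample from the mixture, but the derivation of \eqref{eq:bayes} still applies and gives
\[
q_t=\frac{\sum_{c\in B}m_cf_c(\z)/G_c(r)}{\sum_{c\in A\cup B}m_cf_c(\z)/G_c(r)} .
\]
If $f_A(\x)\ne f_B(\x)$, this ratio has the limit $\eta=\pi_Bf_B(\x)/\{\pi_Af_A(\x)+\pi_Bf_B(\x)\}$,
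while $p_0\to\pi_B/(\pi_A+\pi_B)$. The rest of the proof of Theorem~\ref{thm:binary} is unchanged.
There are finitely many ordered pairs $(A,B)$. So, with probability tending to $1$, every comparison
with $f_A(\x)\ne f_B(\x)$ is won by the side with the larger value. On this event, consider a round
with $i_0\in S$ and $|S|\ge2$.

\smallskip\noindent
($i$) \underline{OvO$+$}: If $s=i_0$, no class beats $s$, and the answer is $i_0$. If $s\ne i_0$,
then $i_0$ beats $s$, so $i_0$ is retained and $s$ is removed.

\smallskip\noindent
($ii$) \underline{OvR$+$}: Since $f_{i_0}(\x)>f_{S\setminus\{i_0\}}(\x)$, Class-$i_0$ is retained. If
$c$ minimizes $f_c(\x)$ over $S$, then $i_0\in S\setminus\{c\}$, so
$f_c(\x)<f_{S\setminus\{c\}}(\x)$ and $c$ is removed.

\smallskip\noindent
So both methods end with $i_0$ after at most $J-1$ rounds.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

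We have proved both consistency theorems of \citet{garg2022} from the monotonicity of their
classifier. Bayes' formula shows that the labels near $\x$ are dominated by the tosses of one coin,
and the strong law of large numbers for that coin takes care of all values of $k$ at once. The
negative binomial $p$-values enter only through (P1) and (P2). So the same proof gives consistency
when $\psi_k$ is replaced by any other measure of evidence with these two properties.

\end{document}
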